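# Sharp Finite Sample Limits for Identifying Real Poles of Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an $n$-dimensional stochastic linear system with real poles, observed through $N$ trajectories, Sun, Hu and Wang bound the pole error of subspace identification by $N^{-1/(2n)}$, up to logarithmic factors. We determine how far this bound can be improved. Consider contractive systems with $m\le n$ outputs whose conditioning and trajectory length are controlled by a parameter $\beta\ge ne^{cn/m}$, where $c$ is an absolute constant. For $N\ge\beta^{c}$, the minimax pole error equals
$$N^{-1/(2n)}\,\frac{\log\big(2+n^2/(n+\log N)\big)}{\min\{n,\log N\}},$$
up to absolute constants and a factor $\beta^{O(1/n)}$. Thus the exponent is optimal for every $m\le n$, while the prefactor can be reduced by up to a factor of order $n$. The main tool is a sharp form of Elsner's inequality for two $n\times n$ contractions with real spectra at distance $e^{-L}$. We find its order for all $L\ge c\log n$, and its exact constant as $n\to\infty$ when $\log n\ll L\ll n^2$ or $L\gg n^2$. In the first range the constant is given by a Jacobi theta function.

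## 1. Introduction

The poles of a linear time-invariant system determine its stability and time constants, and they do not depend on the choice of state coordinates. Subspace methods estimate them as the eigenvalues of an estimated state matrix. That matrix can be recovered, up to similarity, at the usual square-root rate [2, 3].

Sun, Hu and Wang [1] carry this analysis over to the poles of output-only systems with real, distinct poles. Using Elsner's inequality [4], they obtain a Hausdorff error of order $N^{-1/(2n)}$. Their constants involve the smallest singular value of a block Hankel matrix, but no separation between the poles. The same exponent appears for the Ho–Kalman algorithm in [5].

Existing lower bounds do not decide whether this is optimal. For systems with inputs, [6] gives a Cramér–Rao bound that is super-polynomial in the dimension, and [7] gives an exponential sample complexity bound. These results show that poles can be hard to estimate, but they do not give the minimax error as a function of $n$ and $N$. In deconvolution, the rate $N^{-1/(2n)}$ is minimax for $n$ equally weighted atoms, with constants depending on $n$ [8]. Chebyshev polynomials are the standard source of such moment-matching examples (see, e.g., [9]).

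On the matrix side, Elsner's inequality has been extended to the matching distance [10] and refined by means of Chebyshev–Blaschke products [11]. Bounds that use one real spectrum and depend on a Jordan basis are given in [12]. We know of no earlier sharp bound for two non-normal matrices that both have real spectra.

Our analysis differs from [1] in three respects. **i)** The lower bound applies to every estimator. **ii)** The upper bound exploits the assumption that the poles are real, which Elsner's inequality ignores. **iii)** The two bounds match in $n$ and $N$ jointly.

The contributions are the following.

- We determine the largest distance between the real spectra of two nearby contractions (Theorem 1). Chebyshev examples are asymptotically extremal for perturbations $e^{-L}$ with $L\gg n^2$. For $\log n\ll L\ll n^2$ a different construction gains an unbounded logarithmic factor.
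- We determine the minimax pole error on a class of systems in the model of [1], for every $m\le n$, up to absolute constants and the $n$-th root of a conditioning factor (Theorem 2). For one family with $m=n$, we also obtain the exact constant in the matching distance (Theorem 3).

Several ideas in the proofs are classical: Krein's spectral shift function, Logan's bounds on zero-free intervals of high-pass signals [13], Markov's moment problem [14], and Zolotarev's rational functions [16, 17]. The constant $2\pi/n$ in Theorem 1(iii) is the counterpart of the Deift–Simon bound on spectral bands [15].

Section 2 fixes the model. Sections 3 and 4 state the matrix and statistical results, and Section 5 describes the hard systems. Proofs are collected in the appendix.

**Notations:** $\|\cdot\|$ and $\|\cdot\|_{\rm F}$ are the spectral and Frobenius norms, $\sigma_n$ is the $n$-th largest singular value, and $\mathbf e_i$ is a coordinate vector. The matrix $Z$ has ones on the superdiagonal and zeros elsewhere. $\operatorname{TV}$ is the total variation of a function on $\mathbb R$. The constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ are absolute. We write $a\sim b$ for $a/b\to1$ and $a\ll b$ for $a/b\to0$.

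## 2. Problem Setup

As in [1], the system is
$$x_{j+1}=Ax_j+w_j,\qquad y_j=Cx_j+v_j, \tag{1}$$
with $x_j\in\mathbb R^n$, $y_j\in\mathbb R^m$, and independent white Gaussian noises with covariances $\mathcal Q,\mathcal R\succ0$.

**Assumption 1.** The pair $(A,C)$ is observable, and $A$ has distinct real eigenvalues in $[-1,1]$.

Let $P\succ0$ solve the Riccati equation $P=APA^\top+\mathcal Q-K\mathcal SK^\top$, where $\mathcal S=CPC^\top+\mathcal R$ and $K=APC^\top\mathcal S^{-1}$. The innovation form is
$$\hat x_{j+1}=A\hat x_j+Ke_j,\qquad y_j=C\hat x_j+e_j,\qquad e_j\sim\mathcal N(0,\mathcal S). \tag{2}$$

**Assumption 2.** The order $n$ is known. The data are $N$ independent trajectories $(y_0,\dots,y_{2T-1})$ of (2) with $\hat x_0\sim\mathcal N(0,P)$.

Put $A_C=A-KC$. Let $\Gamma_T$ have block rows $C,CA,\dots,CA^{T-1}$, let $\mathcal K_T=[A_C^{T-1}K\ \cdots\ K]$, and let $\mathcal H_T=\Gamma_T\mathcal K_T$. Let $\mathcal J_T$ be the lower block triangular Toeplitz matrix whose first block column is $I,CK,\dots,CA^{T-2}K$. One trajectory has covariance
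$$\Sigma=\Gamma_{2T}P\Gamma_{2T}^\top+\mathcal J_{2T}(I\otimes\mathcal S)\mathcal J_{2T}^\top\succeq I\otimes\mathcal R. \tag{3}$$
The inequality holds because (1), started from $\mathcal N(0,2P)$, has the same output law.

**Definition 1.** For two $n$-tuples of complex numbers, $d_{\rm H}$ is the Hausdorff distance between the underlying sets, and $d_{\rm M}=\min_\pi\max_i|\lambda_i-\mu_{\pi(i)}|$ is the matching distance. For matrices or polynomials, these distances refer to the eigenvalues or roots.

Always $d_{\rm H}\le d_{\rm M}$. For real tuples, matching in increasing order is optimal.

**Definition 2.** The class $\mathfrak S_\beta$ consists of the systems that satisfy Assumption 1 and
$$\|A\|\le1,\qquad \|C\|,\|K\|,\|P\|,\|\mathcal S\|,\|\mathcal R^{-1}\|\le\beta,\qquad \sigma_n(\mathcal H_{T-1})\ge\beta^{-1},\qquad \|A_C^T\|\le\beta^{-7}.$$

**Remark 1.** These are the quantities that enter the pole bound of [1], except that $\mathcal H_{T-1}$ replaces $\mathcal H_T$. The reason is that recovering $A$ requires deleting a block row of $\Gamma_T$, which can lower $\sigma_n$. Our proofs use no theorem of [1].

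**Definition 3.** For a class $\mathfrak S$ and $\bullet\in\{{\rm H},{\rm M}\}$, the minimax error $\mathcal E_\bullet(\mathfrak S)$ is the infimum of those $\varepsilon$ for which some pole estimator has $d_\bullet$-error at most $\varepsilon$, with probability at least $2/3$, for every system in $\mathfrak S$.

## 3. Spectral Variation of Matrices with Real Spectra

Let $\omega_\bullet(n,L)$ be the supremum of $d_\bullet(A,B)$ over real $n\times n$ matrices with real spectra such that $\|A\|,\|B\|\le1$ and $\|A-B\|\le e^{-L}$. Elsner's inequality gives $\omega_{\rm H}\le2e^{-L/n}$.

With $\vartheta_2(q)=2\sum_{j\ge0}q^{(j+1/2)^2}$, define
$$\theta(\ell)=\tfrac12\vartheta_2(e^{-2\ell})^2,\qquad G=2+\frac{n^2}{n+L},\qquad \rho(n,L)=\frac{\theta(L/n)}{n}\log G.$$
By Lemma 2 in the appendix,
$$\rho(n,L)\asymp\frac{e^{-L/n}\log G}{\min\{n,L\}}. \tag{4}$$

**Theorem 1.** There is an absolute constant $c_0$ such that the following hold.

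(i) If $n\ge2$ and $L\ge c_0\log n$, then $\omega_{\rm H}(n,L)\asymp\omega_{\rm M}(n,L)\asymp\rho(n,L)$.

(ii) If $n\to\infty$ and $\log n\ll L\ll n^2$, then $\omega_{\rm H}(n,L)\sim\rho(n,L)$ and $\omega_{\rm M}(n,L)\sim2\rho(n,L)$.

(iii) If $n\to\infty$ and $L\gg n^2$, then $\omega_{\rm H}(n,L)\sim\omega_{\rm M}(n,L)\sim\frac{2\pi}{n}e^{-L/n}$.

For the Hausdorff distance this gives four ranges.

| Range | $\omega_{\rm H}(n,L)\sim$ |
|---|---|
| $\log n\ll L\ll n$ | $\pi\log n/(4L)$ |
| $L/n\to\ell\in(0,\infty)$ | $\theta(\ell)\log n/n$ |
| $n\ll L\ll n^2$ | $2e^{-L/n}\log(n^2/L)/n$ |
| $L\gg n^2$ | $2\pi e^{-L/n}/n$ |

**Remark 2.** Both spectra must be real. The nilpotent matrix $Z$ and the contraction $Z+e^{-L}\mathbf e_n\mathbf e_1^\top$ have $d_{\rm H}=e^{-L/n}$.

All our lower bounds come from the following statement about polynomials.

**Lemma 1.** The lower bounds in Theorem 1 also hold for the supremum of $d_\bullet(p,q)$ over monic polynomials $p,q$ of degree $n$, with all roots in $(-1,1)$, such that $|q/p-1|\le e^{-L}$ on the unit circle.

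The construction spends a small fraction of the roots on opening a gap, whose length is logarithmic in the number spent. The other roots keep $q/p$ close to one.

## 4. Finite Sample Limits for System Poles

Write $\rho_N=\rho(n,\frac12\log N)$. By (4), it has the order displayed in the abstract.

**Theorem 2.** There is an absolute constant $c_1$ with the following property. Let Assumption 2 hold, and let
$$n\ge2,\qquad 1\le m\le n,\qquad \beta\ge ne^{c_1n/m},\qquad n+25\log\beta\le T\le\beta,\qquad N\ge\beta^{c_1}.$$
Then
$$\beta^{-c_1/n}\rho_N\ \lesssim\ \mathcal E_{\rm H}(\mathfrak S_\beta)\ \le\ \mathcal E_{\rm M}(\mathfrak S_\beta)\ \lesssim\ \beta^{c_1/n}\rho_N .$$

The two sides agree up to absolute constants whenever $\beta\le e^{O(n)}$. The lower bound on $\beta$ ensures that the class contains the systems of Section 5.

**Remark 3.** For fixed $n,m,\beta,T$, the minimax error has order exactly $N^{-1/(2n)}$. In particular, $n$ cannot be replaced by $n/m$ in the exponent. This concerns bounds that are uniform in the pole separation, as the bound of [1] is. For one fixed system with distinct poles, the eigenvalues are locally Lipschitz in $A$ and converge faster.

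The prefactor, however, can be improved substantially. The quantity $N^{-1/(2n)}$ falls below $1/2$ only when $N>4^n$. Theorem 2 gives error $O(\log n/\log N)$ as soon as $N\ge\beta^{4c_1}$.

For an exact constant we use a different family in the same model. Let $\mathfrak F$ consist of the systems satisfying Assumption 1 with $m=n$, $C=\mathcal R=I$, $\|A\|\le1$ and $\mathcal Q=I-\frac12AA^\top$. For these, $P=I$.

**Theorem 3.** Let Assumption 2 hold, with $n\to\infty$ and $\log(nT)\ll\min\{n,\log N\}$. Then
$$\mathcal E_{\rm M}(\mathfrak F)\sim\begin{cases}\dfrac{\vartheta_2(N^{-1/n})^2}{2n}\,\log\dfrac{n^2}{n+\log N}, & \log N\ll n^2,\\[3mm] \dfrac{\pi}{n}\,N^{-1/(2n)}, & \log N\gg n^2.\end{cases}$$

## 5. The Hard Systems

Let $p,q$ be monic of degree $n$, with simple roots in $(-1,1)$ and $|q/p-1|\le\epsilon\le n^{-1/2}$ on the unit circle. Let $\lambda_1,\dots,\lambda_n$ be the roots of $p$, and put
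$$D=\operatorname{diag}(\lambda_i)+4Z,\qquad D'=D-\mathbf e_nu^\top,\qquad u_j=\frac{4^{j-n}}{2\pi \mathrm i}\oint_{|z|=1}\Big(\frac qp-1\Big)\prod_{i>j}(z-\lambda_i)\,dz .$$
The $u_j$ are real and $|u_j|\le\epsilon$. Newton's interpolation formula for $q-p$ gives
$$\det(zI-D')=p(z)+\sum_j4^{n-j}u_j\prod_{i<j}(z-\lambda_i)=q(z).$$
Set $A=\frac12I+\frac1{24}D$ and $A'=\frac12I+\frac1{24}D'$. Their singular values lie in $[\frac14,\frac34]$, and $d_{\rm H}(A,A')=d_{\rm H}(p,q)/24$.

For $m\ge2$, let $C$ select coordinates $1=h_1<\dots<h_m=n$ with gaps at most $s=\lceil(n-1)/(m-1)\rceil$. For $m=1$, let $C=(\mathbf e_1+\mathbf e_n)^\top/\sqrt2$ and $s=n$. In both cases $CC^\top=I$ and $s\le\min\{n,3n/m\}$. Take
$$\mathcal R=I,\qquad \mathcal Q=I-AA^\top+\tfrac12AC^\top CA^\top\succeq\tfrac7{16}I.$$
Then $P=I$, $\mathcal S=2I$, $K=\frac12AC^\top$ and $\|A_C\|\le\frac34$. The second system is defined in the same way from $A'$. Both systems therefore have a fixed stability margin, well-conditioned noise and a fast Kalman filter.

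## 6. Conclusions

The pole exponent $1/(2n)$ of [1] is minimax optimal. On $\mathfrak S_\beta$, under the conditions of Theorem 2, the possible gain is the factor $\log(2+n^2/(n+\log N))/\min\{n,\log N\}$, up to constants and $\beta^{O(1/n)}$. Our estimators search over the model class, and we make no claim about their computational cost. We have not determined the exact constant in Theorem 1 for $L\asymp\log n$ or $L\asymp n^2$, nor the exact minimax constant on $\mathfrak S_\beta$.

## Appendix

### A.1. Some lemmas

For $k\in(0,1)$ put $k'=\sqrt{1-k^2}$. Let $\mathsf K,\mathsf E$ be the complete elliptic integrals of modulus $k$, and $\mathsf K',\mathsf E'$ those of modulus $k'$. For $\ell>0$, define $k=k(\ell)$ by $\pi\mathsf K'/(2\mathsf K)=\ell$. It decreases from $1$ to $0$ as $\ell$ increases. We use Jacobi's identity and Legendre's relation [17]:
$$\theta(\ell)=k\mathsf K/\pi,\qquad \mathsf E\mathsf K'+\mathsf E'\mathsf K-\mathsf K\mathsf K'=\pi/2.$$
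Define
$$W(\nu,L)=\frac{\nu}{\theta(L/\nu)},\qquad W_0=W(n,L),\qquad\text{so that}\quad\rho=\frac{\log G}{W_0}.$$

**Lemma 2.** We have $\theta(\ell)\sim\pi/(4\ell)$ as $\ell\to0$ and $\theta(\ell)\sim2e^{-\ell}$ as $\ell\to\infty$. The function $W$ decreases in $\nu$, and $W(\nu,L)\asymp\min\{\nu,L\}e^{L/\nu}$. If $|\ell'-\ell|\ll\min\{1,\ell\}$, then $\theta(\ell')\sim\theta(\ell)$.

*Proof.* The limit at infinity follows from the series. Also,
$$2\ell\theta(\ell)=k\mathsf K'=\int_0^{\pi/2}(k^{-2}\cos^2\varphi+\sin^2\varphi)^{-1/2}d\varphi$$
increases with $k$ to $\pi/2$. This gives the limit at zero and the monotonicity. Hence $\theta(\ell)e^\ell\ell/(1+\ell)$ is positive and continuous on $[0,\infty]$, which gives the other claims. ∎

**Lemma 3** (classical; see [16, 17]). Let $k=k(\ell)$.

(a) For every integer $J\ge1$ there are $\zeta_1,\dots,\zeta_J\in[1,1/k']$ with $\prod_j|(\zeta-\zeta_j)/(\zeta+\zeta_j)|\le2e^{-2J\ell}$ on $[1,1/k']$.

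(b) The function
$$\Phi(\zeta)=\exp\Big(-\frac\pi{\mathsf K}\int_\zeta^1\frac{dx}{\sqrt{(1-x^2)(1-k'^2x^2)}}\Big),\qquad 0<\zeta<1,$$
extends to a conformal map of $\{\operatorname{Re}\zeta>0\}\setminus[1,1/k']$ onto the annulus $e^{-2\ell}<|\Phi|<1$. The slit corresponds to the outer circle.

The next lemma is the source of the exact constant in the upper bound.

**Lemma 4.** Let $b$ be a product of at most $\nu$ factors $\tanh\frac{t-t_j}2$ with $t_j\in\mathbb R$. Let $F$ be continuous on $0\le\operatorname{Im}w\le\pi/2$ and analytic inside, with $|F|\le1$. Suppose that $|Fb|\le e^{-L}$ on $\mathbb R$ and $|F|\le e^{-L}$ on $\mathbb R+\mathrm i\pi/2$. Then, for $0<V\le W(\nu,L)$, $t\in\mathbb R$ and $0<y<\pi/2$,
$$-\log|F(t+\mathrm iy)|\ge\frac{Vy}2\Big(1-O\big(y^2(1+V/\nu)^2\big)\Big).$$

*Proof.* By translating and decreasing $L$, we may assume $t=0$ and $V=W(\nu,L)$. Let $k=k(L/\nu)$ and $S=k/k'=\sinh t_*$. With the principal square root, put
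$$\Psi(w)=\frac{1-\sqrt{1-S^{-2}\sinh^2w}}{\sinh^2w},\qquad \psi(t)=\operatorname{Re}\Psi(t+\mathrm i0).$$
The function $\Psi$ is analytic in the open strip, continuous on its closure, and exponentially small at infinity. It is real on $[-t_*,t_*]$ and on the upper edge. Moreover $0\le\psi\le\min\{S^{-2},\sinh^{-2}t\}$. Integration by parts and the substitution $\sinh t=S\sin\varphi$ give
$$2+\int_{\mathbb R}\psi=\frac2S\int_0^{\pi/2}\sqrt{1+S^2\sin^2\varphi}\,d\varphi=\frac{2\mathsf E}{k}. \tag{5}$$

Let $U(x)=\int\psi(t)\log\coth\frac{|t-x|}2\,dt$. Integrate $\Psi(w)/\sinh(w-x)$ around the strip and take real parts. The upper edge contributes nothing, so
$$U'(x)=\text{p.v.}\int\frac{\psi(t)\,dt}{\sinh(t-x)}=-\pi\operatorname{Im}\Psi(x+\mathrm i0).$$
Thus the even function $U$ is constant on $[-t_*,t_*]$ and decreases to zero beyond $t_*$. The substitution $v=k/\tanh x$ gives
$$\max U=\pi\int_{t_*}^\infty\frac{\sqrt{S^{-2}\sinh^2x-1}}{\sinh^2x}dx=\frac\pi k\int_k^1\sqrt{\frac{1-v^2}{v^2-k^2}}\,dv=\frac{\pi(\mathsf K'-\mathsf E')}{k}. \tag{6}$$

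The harmonic measure of the strip at $\mathrm iy$ gives mass $2y/\pi$ to the upper edge. On $\mathbb R$ it has density
$$\frac{\sin y\cos y}{\pi(\sinh^2t+\sin^2y)}\ge\frac{c_y}\pi\psi(t),\qquad c_y=\frac{\sin y\cos y}{1+y^2/S^2}\le y.$$
On $\mathbb R$ we have $-\log|F|\ge\max\{0,L+\log|b|\}$. Subharmonicity, (5), (6) and Legendre's relation now yield
$$-\log|F(\mathrm iy)|\ge\frac{c_y}\pi\Big(2L+L\int\psi-\nu\max U\Big)=\frac{c_y\nu}{k\mathsf K}\big(\mathsf E\mathsf K'-\mathsf K\mathsf K'+\mathsf K\mathsf E'\big)=\frac{c_yV}2.$$
Finally, $c_y\ge y(1-2y^2/k^2)$. If $L/\nu\le1$, then $1/k\lesssim1$. Otherwise $1/k=V\mathsf K/(\pi\nu)\lesssim V/\nu$. ∎

**Lemma 5.** Let $\mathcal I$ be a union of two compact intervals, and let $v$ be a real polynomial without zeros on its convex hull. Let $\xi_*$ have compact support and bounded variation, and be integer-valued off $\mathcal I$. For every $J\ge1$ there is an integer-valued step function $\xi$, equal to $\xi_*$ off $\mathcal I$, such that
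$$|\xi-\xi_*|\le2,\qquad \operatorname{TV}(\xi)\le\operatorname{TV}(\xi_*)+4J+4,\qquad \int_{\mathcal I}(\xi-\xi_*)\frac{x^j}{v}\,dx=0\quad(0\le j<2J).$$

*Proof.* By the coarea formula, the mean of $\operatorname{TV}(\lfloor\xi_*+t\rfloor)$ over $t\in(0,1)$ is $\operatorname{TV}(\xi_*)$. Choose $\xi_0=\lfloor\xi_*+t\rfloor$ with at most this variation. The difference $\xi_*-\xi_0$ vanishes off $\mathcal I$ and has supremum norm less than one.

Consider the functions $\xi_1$ on $\mathcal I$ with $|\xi_1|\le1$ that have the same integrals as $\xi_*-\xi_0$ against $x^j/v$ for $j<2J$. By weak-* compactness, one of them maximizes $\int\xi_1x^{2J}/v$. The constraints are strictly feasible, so Lagrange multipliers exist. Hence $\xi_1=\operatorname{sign}(g/v)$ for a monic polynomial $g$ of degree $2J$. Extended by zero, $\xi_1$ has variation at most $4J+4$. Take $\xi=\xi_0+\xi_1$. ∎

**Lemma 6.** If two systems in $\mathfrak S$ have $\mathcal R=I$ and $N\|\Sigma-\Sigma'\|_{\rm F}^2\le1/4$, then $\mathcal E_\bullet(\mathfrak S)\ge d_\bullet(A,A')/2$.

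*Proof.* Put $\Delta=\Sigma-\Sigma'$. The symmetrized Kullback–Leibler divergence between the two data laws is $\frac N2\operatorname{tr}(\Sigma^{-1}\Delta\Sigma'^{-1}\Delta)$, which is at most $1/8$ by (3). By Pinsker's inequality their total variation distance is at most $1/4$. The two success events of an estimator therefore intersect, and the triangle inequality applies. ∎

### A.2. The proof of Lemma 1

Let $G_0$ be a large absolute constant.

**A.2.1. The case $G\le G_0$.** This case includes range (iii). Here $L\ge n$ or $n\le2G_0$, so $\rho\asymp e^{-L/n}/n$. Define $r\in(0,1)$ by $r/(1-r)=2(e^{-L}/4)^{1/n}$. With the Chebyshev polynomial $\mathsf T_n$, take
$$p,q=2(r/2)^n\big(\mathsf T_n(z/r)\mp1\big).$$
On the unit circle, $|q/p-1|\le4(r/2)^n(1-r)^{-n}=e^{-L}$. The roots are $r\cos(j\pi/n)$, with $j$ even for $p$ and odd for $q$. The root with $j=\lfloor n/2\rfloor$ shows that $d_{\rm H}\gtrsim r/n\asymp\rho$. In range (iii) it gives $d_{\rm H}\ge(1-o(1))\pi r/n$, and $r\sim2e^{-L/n}$.

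**A.2.2. Parameters for $G>G_0$.** This case includes range (ii). Since $G\le n+2$, $n$ is large. Define $\ell_n$ by $k'(\ell_n)=1/n$, so that $\ell_n\to0$. Let $2J$ be the largest even integer not exceeding $\min\{n-G/\log G,\ L/\ell_n\}$, and put
$$\ell=\frac{L+4\log n}{2J-1},\qquad k=k(\ell),\qquad V=\frac{2J}{\theta(\ell)},\qquad d=\frac1V\log\frac G{\log^3G}.$$

We claim that $V\asymp W_0$, with $V\sim W_0$ in range (ii). If the minimum is $L/\ell_n$, then $\ell$ and $L/n$ are both $O(\ell_n)$, and $2J\ell=L+4\log n+\ell$. The claim then follows from $\ell\theta(\ell)\to\pi/4$. Otherwise $2J=n-O(G/\log G)$. Since $G\le2n^2/(n+L)$,
$$0\le\ell-\frac Ln\lesssim\frac{\log n}n+\frac{\min\{1,L/n\}}{\log G},$$
and the claim follows from Lemma 2.

Hence $d\asymp\rho$, with $d\sim\rho$ in range (ii). For large $G_0$ and $c_0$ we have $1/V\le d\le1/2$. Also $\ell\ge\ell_n$, so $1/k'\le n$. Together with $V\lesssim ne^\ell$ and $e^{Vd}\le n$, this gives
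$$\eta:=Ve^{Vd-2J\ell}/k'\lesssim e^{-L}/n. \tag{7}$$
It remains to construct one pair with $d_{\rm M}\ge2d$ and one with $d_{\rm H}\ge d$.

**A.2.3. An analytic function.** The map
$$\zeta(z)=\frac{1-d^2}{1+d^2}\cdot\frac{1+z^2}{1-z^2}$$
sends the unit disc onto the right half-plane. The preimage of $[1,1/k']$ is a set $\mathcal I=\{x\in\mathbb R:d\le|x|\le r\}$, and $1/(1-r)\le4/k'$. With the principal square root, define
$$H(z)=\Phi(\zeta(z))^J\Bigg(1+\sqrt{\frac{1-z^2/d^2}{1-z^2/r^2}}\Bigg)^{-2}.$$
This function is even, satisfies $H(\bar z)=\overline{H(z)}$, and is bounded and analytic in the disc off $\mathcal I$. On the unit circle, $|H|\le e^{-2J\ell}$. On $\mathcal I$ the square root is imaginary, so $|H(x\pm\mathrm i0)|\le d^2/x^2$.

For $0\le\zeta\le1$, Lemma 3(b) gives $\Phi(\zeta)\ge\exp(-\arccos(\zeta)/\theta(\ell))$. For $|y|\le1$ we have $\zeta(\mathrm iy)=\cos(2\arctan d)\cos(2\arctan y)$, so $\arccos\zeta(\mathrm iy)\le2d+2|y|$. Thus $H(\mathrm iy)>0$ on $[-1,1]$, and
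$$H(\mathrm iy)\ge\tfrac16e^{-V(d+|y|)}\qquad(|y|\le d). \tag{8}$$

Let $\phi(x)=-\pi^{-1}\operatorname{Im}H(x+\mathrm i0)$ on $\mathcal I$, and $\phi=0$ elsewhere. It is odd. For $g$ analytic on the closed disc, Cauchy's theorem gives
$$\int g\phi\,dx=\frac1{2\pi\mathrm i}\oint_{|z|=1}gH\,dz,\qquad H(0)g(0)+\int g\phi\,\frac{dx}x=\frac1{2\pi\mathrm i}\oint_{|z|=1}gH\,\frac{dz}z. \tag{9}$$

*For the matching distance*, let $a_0=\int_{-r}^{-d}\phi$. Integrating $H$ around the left half-disc and using (7) and (8), we get
$$a_0=\frac1{2\pi}\int_{-1}^1H(\mathrm iy)\,dy+O(e^{-2J\ell})\gtrsim\frac{e^{-Vd}}V.$$
Put $\xi_*(x)=a_0^{-1}\int_{-\infty}^x\phi$. Then $\xi_*=1$ on $(-d,d)$.

*For the Hausdorff distance*, let $a_1=H(0)+\int\phi\,dx/x$. By (9), $|a_1|\le e^{-2J\ell}$. Let $\xi_*$ be the distribution function of the signed measure
$$\frac2{H(0)}\Big(H(0)\delta_0+\frac{\phi(x)}x\,dx-\frac{a_1}2(\delta_r+\delta_{-r})\Big).$$
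This measure is even and has total mass zero. Hence $\xi_*(x)=\operatorname{sign}x$ for $0<|x|<d$.

In both cases $\xi_*$ vanishes off $[-r,r]$, and
$$\operatorname{TV}(\xi_*)\lesssim Vd\,e^{Vd}\le\frac{G}{\log^2G},\qquad \Big|\int\frac{\xi_*(x)}{z-x}\,dx\Big|\lesssim\eta\quad(|z|\ge1). \tag{10}$$
For the second bound, take $|z|>1$, integrate by parts, and apply (9) to $g(x)=\log(1-x/z)$. The mean of $|g|$ on the unit circle is at most $2$, and $|g(\pm r)|\le4/k'$. The case $|z|=1$ follows by continuity.

**A.2.4. Final proof.** With the points of Lemma 3(a), put $b(z)=\prod_j(\zeta(z)-\zeta_j)/(\zeta(z)+\zeta_j)$. It is a ratio of real polynomials of degree at most $2J$, whose denominator $v$ has no zero in the closed disc. We have $|b|=1$ on the unit circle and $|b|\le2e^{-2J\ell}$ on $\mathcal I$.

Let $\xi$ be given by Lemma 5. For $|z|=1$, the function $x\mapsto(1-b(x)/b(z))/(z-x)$ is a combination of the $x^j/v$ with $j<2J$. Therefore
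$$\Big|\int\frac{\xi-\xi_*}{z-x}\,dx\Big|=\Big|\int_{\mathcal I}\frac{(\xi-\xi_*)\,b(x)}{(z-x)\,b(z)}\,dx\Big|\lesssim\frac{e^{-2J\ell}}{1-r}\lesssim\eta. \tag{11}$$

Let $p$ have its roots at the upward jumps of $\xi$, and $q$ at the downward jumps, with the jump sizes as multiplicities. Their common degree is
$$\tfrac12\operatorname{TV}(\xi)\le2J+2+O(G/\log^2G)\le n.$$
Add common roots at $r$ to reach degree $n$. Since $\log(p/q)(z)=\int\xi(x)(z-x)^{-1}dx$, the bounds (7), (10) and (11) give $|q/p-1|\le e^{-L}$ on the unit circle.

In the matching construction, $(-d,d)$ contains no root, and $p$ has one more root than $q$ to its left. So $d_{\rm M}\ge2d$. In the Hausdorff construction, $p(0)=0$ and $q$ has no root in $(-d,d)$. So $d_{\rm H}\ge d$. ∎

### A.3. The proof of Theorem 1

**A.3.1. The lower bounds.** Take $p,q$ from Lemma 1 with $|q/p-1|\le\epsilon=e^{-L}/4$. Give the strictly proper real rational functions with poles in the open disc the $L^2$ norm of the unit circle. The operator $\mathsf Sf=zf-(zf)(\infty)$ is a contraction. It preserves $X_q=\{g/q:\deg g<n\}$ and has characteristic polynomial $q$ there. The same holds for $p$.

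Multiplication by $q/p$ is a bijection $\mathsf M:X_q\to X_p$ with $\|\mathsf Mf-f\|\le\epsilon\|f\|$. On $X_q$ put $A=\mathsf S$ and $B=\mathsf M^{-1}\mathsf S\mathsf M$. Then $\mathsf M(B-A)=\mathsf S\mathsf M-\mathsf M\mathsf S$, so
$$\|A-B\|\le2\epsilon/(1-\epsilon)\le e^{-L}.$$
Dividing both operators by $1+e^{-L}$ gives an admissible pair. By Lemma 2, neither this scaling nor the shift of $L$ by $\log4$ affects the claimed bounds.

**A.3.2. The counting function.** We turn to the upper bounds. By [10],
$$d_{\rm M}(A,B)\le4(\|A\|+\|B\|)^{1-1/n}\|A-B\|^{1/n}.$$
This proves (i) for bounded $n$, so let $n$ be large. Let $A,B$ be an admissible pair with different spectra $(\lambda_i)$ and $(\mu_i)$.

The map $\tau(z)=2\operatorname{artanh}((1-1/n)z)$ sends the closed disc into the strip $\mathbb S=\{|\operatorname{Im}w|<\pi/2\}$. It satisfies $|\tau'|\le n$ on the disc and $\tau'\ge2(1-1/n)$ on $[-1,1]$. Put
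$$\xi(t)=\#\{i:\tau(\lambda_i)\le t\}-\#\{i:\tau(\mu_i)\le t\},\qquad M=\max|\xi|.$$
For $f$ bounded and analytic in $\mathbb S$, let $g'=(f\circ\tau)\tau'$. Then
$$\int\xi f=\operatorname{tr}g(B)-\operatorname{tr}g(A)=\int_0^1\operatorname{tr}\big[g'(A+x(B-A))(B-A)\big]dx.$$
Each matrix $A+x(B-A)$ is a contraction, so von Neumann's inequality gives
$$\Big|\int\xi f\Big|\le n^2e^{-L}\sup_{\mathbb S}|f|. \tag{12}$$

If $\xi$ has $j$ sign changes, then $2n\ge\operatorname{TV}(\xi)\ge2(j+M)$. Hence there is a product $b(w)=\pm\prod\tanh\frac{w-t_i}2$, with at most $\nu=\max\{n-M,n/2\}$ factors, such that $\xi b\ge0$ on $\mathbb R$. In $\mathbb S$ we have $|b(t)|\le|b(t+\mathrm iy)|\le1$. By (12), $\int|\xi b|\le n^2e^{-L}$.

**A.3.3. The Cauchy transform.** Put
$$h(w)=\int\frac{\xi(t)}{w-t}\,dt,\qquad y_1=\frac{e^{-L/n}}{n^2},\qquad L'=L-\frac Ln-\log(3n^4).$$
For $\operatorname{Im}w=\pi/2+y_1$, (12) gives $|h(w)|\le e^{-L'}$. For $\operatorname{Im}w=y_1$, write
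$$b(w)h(w)=\int\frac{\xi(t)b(t)}{w-t}\,dt+\int\xi(t)\frac{b(w)-b(t)}{w-t}\,dt.$$
By the maximum principle, the last quotient is bounded by $2/y_1$ on $\mathbb S$. Hence $|b(w)h(w)|\le3n^2e^{-L}/y_1=e^{-L'}$.

Since $|\operatorname{Im}h|\le\pi M$, the function $F=\tanh(h/(4M))$ satisfies $|F|\le\min\{1,|h|\}$ in the upper half-plane. So Lemma 4 applies to $F(\cdot+\mathrm iy_1)$ with parameters $(\nu,L')$. Also $|h|\le8M|F|$ wherever $|F|\le1/2$.

**A.3.4. The decay rate.** Let $M_*=\max\{M,G\}\le n+2$. We claim that
$$W(\nu,L')\,\rho\ge\kappa\log M_*, \tag{13}$$
where $\kappa$ may be taken to be:

- a positive absolute constant in (i);
- any fixed number below $1$ in (ii), for large $n$;
- any fixed number in (iii), for large $n$, provided $M\ge2$.

Since $L'/(n-1)=L/n-\log(3n^4)/(n-1)$, Lemma 2 gives
$$W(\nu,L')\ge W(n-1,L')\asymp W_0,$$
with $W(n-1,L')\sim W_0$ in (ii) and (iii). This proves the first two assertions when $M\le8G\log G$.

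In all remaining cases $M\ge2$ and $L>n$, because $L\le n$ implies $G>n/2$. Then $n-1-\nu\ge M/4$, so
$$\frac{L'}\nu\ge\Big(\frac Ln-1\Big)\Big(1+\frac M{4n}\Big)\ge\frac Ln-2+\frac{LM}{4n^2}.$$
By Lemma 2, $W(\nu,L')\gtrsim W_0LM/n^2$. This proves the third assertion. If $M>8G\log G$, use $L/n^2\ge1/(2G)$ and $\log M_*\le\log G+M/G\le2M/G$. They give $W(\nu,L')\rho\gtrsim\log G\cdot\log M_*$, which completes the proof of (13).

**A.3.5. Final proof.** Fix $a>0$ and $\gamma\in(0,1/4]$. Suppose that
$$d_{\rm H}(A,B)\ge\frac{a\rho}{1-1/n}\qquad\text{or}\qquad d_{\rm M}(A,B)\ge\frac{2a\rho}{1-1/n}. \tag{14}$$
Put $d=2a\rho$. After translating $\xi$, and exchanging $A$ and $B$ if necessary,
$$\xi(t)+(-1)^j\xi(-t)\ge1\qquad(0<t<d), \tag{15}$$
with $j=1$ in the first case and $j=0$ in the second. Indeed, in the first case some $\tau(\lambda_i)$ lies at the origin and no $\tau(\mu_i)$ lies in $(-d,d)$. In the second case $\xi\ge1$ on $(-d,d)$.

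Set $V=\kappa\log M_*/\rho$, $\alpha=(1-\gamma)V/2$ and $y_0=d/\gamma$. We show that
$$(1-3\gamma)\kappa a\log M_*\le\log M_*+4\log(1/\gamma)+O(1) \tag{16}$$
once $\log n/\min\{n,L\}$ is small enough in terms of $a,\gamma,\kappa$. The left side is at most $(1-2\gamma)\alpha d$, so we may assume $\alpha d\ge2$.

By (4), both $y_0(1+V/\nu)$ and $\alpha y_1$ tend to zero with $\log n/\min\{n,L\}$. Lemma 4 and (13) therefore give $|h|\lesssim Me^{-\alpha y_0}$ on the line $\operatorname{Im}w=y_0$. By symmetry the same holds on $\operatorname{Im}w=-y_0$. Consider the entire function
$$f(w)=(w/y_0)^j\,e^{-w^2/y_0^2}\cos\big(\alpha\sqrt{w^2-d^2}\big).$$
On these two lines, $|\operatorname{Im}\sqrt{w^2-d^2}|\le\sqrt{y_0^2+d^2}\le y_0+\gamma d$. Integrating $hf$ along them gives
$$\Big|\int\xi f\Big|\lesssim My_0e^{\gamma\alpha d}.$$
On the real axis, $\int_{|t|>d}|\xi f|\lesssim My_0$. By (15),
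$$\int_{-d}^d\xi f\ge\int_{\gamma d/2}^{\gamma d}f\gtrsim\gamma^4y_0e^{(1-\gamma)\alpha d}.$$
Comparing these three estimates gives $e^{(1-2\gamma)\alpha d}\lesssim\gamma^{-4}M$, which implies (16).

For (i), take $\gamma=1/4$. Since $M_*\ge2$, (16) fails for a large absolute constant $a$. So (14) is impossible when $n$ and $c_0$ are large.

For (ii), we have $M_*\to\infty$. Given any $a>1$, (16) fails if $\gamma$ is small and $\kappa$ is close to one. This gives both upper bounds.

For (iii) with $M\ge2$, a large $\kappa$ contradicts (16) for any fixed $a>0$. So $d_{\rm M}=o(\rho)=o(e^{-L/n}/n)$.

It remains to treat (iii) with $M=1$. Apply Lemma 4 with $V=W(n-1,L')\sim W_0$ and $y=\rho$, and note that $y_1\ll\rho$. By the three-lines theorem,
$$|F(t+\mathrm iy)|\le e^{-\alpha'y}\quad(0<y<\rho),\qquad\text{where }\alpha'\sim W_0/2\sim ne^{L/n}/4.$$
On an open interval where $\xi=1$, the function $h$ continues analytically with $\operatorname{Im}h=-\pi$. There $F$ takes values in an open half of the unit circle. The Cauchy–Riemann equations give $\partial_t\arg F=-\partial_y\log|F|\ge\alpha'$, so the interval has length at most $\pi/\alpha'$. The same holds where $\xi=-1$. Hence
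$$d_{\rm M}(A,B)\le\frac{\pi}{2(1-1/n)\alpha'}\sim\frac{2\pi}ne^{-L/n}.\qquad∎$$

### A.4. The proof of Theorem 2

**A.4.1. The upper bound.** Let $y_p$ and $y_f$ stack the first and last $T$ outputs of a trajectory. Put $Y=\mathbb E\,y_fy_p^\top$ and $X=\mathbb E\,\hat x_Ty_p^\top$. Then $Y=\Gamma_TX$. Since $\hat x_T=\mathcal K_Ty_p+A_C^T\hat x_0$,
$$X=\mathcal K_T\,\mathbb E\,y_py_p^\top+A_C^TP\Gamma_T^\top.$$
Deleting the last or the first block row of $Y$ gives $\Gamma_{T-1}X$ or $\Gamma_{T-1}AX$. By (3) and $\|\Gamma_T\|^2\le\beta^3$,
$$\sigma_n(\Gamma_{T-1}X)\ge\beta^{-2}-\beta^{-3}\ge\beta^{-3}.$$
By (2), $\|X\|$ and $\|\Sigma\|$ are at most $\beta^{O(1)}$. Hence so are the norms of the pseudo-inverses $\Gamma_{T-1}^\dagger$ and $X^\dagger$.

Take a second system in $\mathfrak S_\beta$, marked by primes, and suppose that
$$\epsilon:=\|\Gamma_{T-1}^\dagger\|\,\|X^\dagger\|\,\|Y-Y'\|\le1/2.$$
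The matrices $U_1=\Gamma_{T-1}^\dagger\Gamma'_{T-1}$ and $U_2=X'X^\dagger$ satisfy $\|U_1U_2-I\|\le\epsilon$ and $\|U_1A'U_2-A\|\le\epsilon$. So $U_1$ is invertible, and
$$B=U_1A'U_1^{-1}=(U_1A'U_2)(U_1U_2)^{-1}\qquad\text{satisfies}\qquad\|B-A\|\le4\epsilon.$$

By Chebyshev's inequality, the sample version $\widehat Y$ satisfies $\|\widehat Y-Y\|<\beta^{O(1)}N^{-1/2}$ with probability at least $2/3$. From a fixed countable dense subset of $\mathfrak S_\beta$, select the first system whose $Y'$ satisfies the same inequality, and output its poles. If there is none, output zeros.

On the above event such a system exists, and $\|B-A\|\le e^{-L}$ with $L=\frac12\log N-O(\log\beta)$. For large $c_1$ we have $L\ge\frac14\log N\ge c_0\log n$. Applying Theorem 1(i) to $A/2$ and $B/2$, and then (4), gives $d_{\rm M}(A,A')\lesssim\beta^{O(1/n)}\rho_N$.

**A.4.2. The lower bound.** Apply Lemma 1 with $L=\frac12\log N+2\log\beta$, and move the roots slightly to make them simple. This gives $p,q$ with
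$$|q/p-1|\le\epsilon=2\beta^{-2}N^{-1/2},\qquad d_{\rm H}(p,q)\gtrsim\beta^{-2/n}\rho_N.$$
Form the two systems of Section 5. The norm conditions of Definition 2 hold, and $\|A_C^T\|\le(3/4)^{25\log\beta}\le\beta^{-7}$. It remains to check the singular value condition, which also implies observability.

With $a_i=A_{ii}$, we have
$$\mathbf e_{i+1}^\top=6\,\mathbf e_i^\top(A-a_iI),\qquad \mathbf e_{i-1}=6(A-a_iI)\mathbf e_i. \tag{17}$$
For $m\ge2$, it follows that every $\mathbf e_i^\top$ is a combination of the rows of $\Gamma_s$ with coefficient vector of norm at most $e^{O(s)}$.

For $m=1$, let $g(z)=\prod_{i<n}6(z-a_i)$. Then $\sqrt2\,Cg(A)=(1+g(a_n))\mathbf e_n^\top$, and $|g(a_n)|\le1/2$. This expresses $\mathbf e_n^\top$ in the required form. The identity $\mathbf e_1^\top A^j=\sqrt2\,CA^j-a_n^j\mathbf e_n^\top$ and (17) then do the same for every $\mathbf e_i^\top$.

Thus $\sigma_n(\Gamma_s)\ge e^{-O(s)}/\sqrt n$ for every $m$. The same argument with the coordinates reversed gives this bound for $[A^{s-1}C^\top\cdots C^\top]$. Moreover,
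$$\tfrac12A\,[A^{s-1}C^\top\ \cdots\ C^\top]=[A^{s-1}K\ \cdots\ K]=\mathcal K_s\mathcal J_s,\qquad\|\mathcal J_s\|\le3.$$
Since $T-1\ge s$, for large $c_1$ we obtain
$$\sigma_n(\mathcal H_{T-1})\ge\sigma_n(\Gamma_s)\,\sigma_n(\mathcal K_s)\ge e^{-O(n/m)}/n\ge2/\beta.$$

The matrices $A,A',A_C,A_C'$ have norm at most $3/4$. By summing geometric series, $\Gamma_j,\mathcal K_j,\mathcal J_j$ have norm $O(1)$ for every $j$, and they differ between the two systems by $O(\sqrt n\,\epsilon)$. Therefore
$$\sigma_n(\mathcal H'_{T-1})\ge2/\beta-O(\beta^{-3/2})\ge1/\beta,$$
and both systems belong to $\mathfrak S_\beta$. Finally, (3) gives $N\|\Sigma-\Sigma'\|_{\rm F}^2\lesssim NTmn\epsilon^2\lesssim1/\beta$. Lemma 6 completes the proof. ∎

### A.5. The proof of Theorem 3

In $\mathfrak F$ we have $K=A/2$ and $\mathcal S=2I$, so $\mathbb E\,y_1y_0^\top=2A$. By Chebyshev's inequality, half the corresponding sample moment is a matrix $\widetilde A$ with $\|\widetilde A-A\|<\epsilon=O(nN^{-1/2})$, with probability at least $2/3$.

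Consider all state matrices of $\mathfrak F$ at distance less than $\epsilon$ from $\widetilde A$. For each $i$, output the midpoint of the range of their $i$-th smallest eigenvalues. Any two of these matrices differ by at most $2\epsilon$. On the above event, the error is therefore at most
$$\tfrac12\,\omega_{\rm M}\big(n,\tfrac12\log N-O(\log n)\big).$$

Conversely, contractions satisfy $\|A^j-A'^j\|\le j\|A-A'\|$. So (3) gives $\|\Sigma-\Sigma'\|_{\rm F}\le(nT)^{O(1)}\|A-A'\|$ on $\mathfrak F$. By the real Schur form, contractions with distinct real eigenvalues are dense among real contractions with real spectrum. Lemma 6 then gives
$$\mathcal E_{\rm M}(\mathfrak F)\ge\tfrac12\,\omega_{\rm M}\big(n,\tfrac12\log N+O(\log(nT))\big).$$
Both shifts of $L$ are $o(\min\{n,\log N\})$. The result follows from Theorem 1(ii), (iii) and Lemma 2. ∎
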